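# The Multi-Period Mean-Variance Frontier When Gaussian Returns Are Weakly Correlated: A Limiting Growth Rate and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether very small serial correlations have a very small effect, per period, on the multi-period mean-variance frontier. For one risky asset with Gaussian returns and unrestricted positions, the answer is no. Let stationary returns have one-period Sharpe ratio $\mu$ and long-run variance ratio $V>0$, and let their normalized spectral density be continuous and lie between $\min\{V,1/2\}$ and $\max\{V,5\}$. We first bound the frontier from both sides by a change of measure. We then show that, as the sum of squared autocorrelations tends to zero, the long-horizon growth rate of the frontier tends to an explicit function $\Psi(V,\mu)$, which generally differs from the rate $\log(1+\mu^2)$ for independent returns. The constants $1/2$ and $5$ are best possible. At zero risk premium the limit is positive exactly when $V<1/2$. Finally, for a geometric exit time and a positive interest rate, the same function gives the limiting threshold at which the minimal variance becomes unbounded in the horizon.

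## 1. Introduction

The mean-variance model of Markowitz [1] was solved in a multi-period setting by Li and Ng [2]. If the excess returns are independent with one-period Sharpe ratio $\mu$, the slope $S$ of the $T$-period efficient frontier satisfies $1+S^2=(1+\mu^2)^T$. Guo and Hu [3] allowed an uncertain exit time, Xu and Li [4] allowed serial correlation, and Zhang and Li [5] treated both together. The frontier in [5] is expressed through nested conditional expectations and reduces to that of [3] under independence. In an AR(1) example there, it improves as the autocorrelation grows. This suggests that small autocorrelations matter little. The question is relevant because slow mean reversion can change long-horizon variances greatly while leaving every single autocorrelation tiny (Poterba and Summers [6]).

Several related problems have been solved. Lo [7] showed that a static position should be assessed by $\mu/\sqrt V$, where $V$ is the variance ratio. Černý and Kallsen [8] characterized the general dynamic mean-variance solution by a change of measure, which is itself defined by the value function. For exponential utility, Balvers and Mitchell [9] solved the ARMA(1,1) case, Dolinsky and Zuk [10] solved every Gaussian model, and Dolinsky [11] obtained growth rates for fractional noise. In continuous time, Kim and Omberg [12] found that predictability can make expected utility explode, and Inoue and Nakano [13] computed long-run growth rates for power utility under Gaussian noise with memory. These solutions rest on exponential-quadratic value functions. The discrete-time mean-variance recursion does not preserve that form.

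We know of no earlier determination of the growth rate of the discrete-time frontier under weak Gaussian correlation. We show that it is governed by

$$
\Psi(V,\mu)=\operatorname*{ext}_{\theta\in\mathbb R}\left[\log(1+\theta^2)+\frac{(\theta-\mu)^2}{2(V-1)}\right],\tag{1.1}
$$

where ext is a minimum for $V>1$ and a maximum for $V<1$, and $\Psi(1,\mu)=\log(1+\mu^2)$. Under the assumptions in the abstract, the growth rate of $1+S^2$ is $\Psi(V,\mu)+O(\delta\log(1/\delta))$, where $\delta$ bounds the sum of squared autocorrelations. In particular, with no risk premium and $V<1/2$, arbitrarily small correlations produce the limiting rate

$$
\Psi(V,0)=\log(2-2V)-\frac{1-2V}{2-2V}>0.\tag{1.2}
$$

The value $1/2$ can be anticipated from earlier work. The Hansen–Jagannathan bound [14], computed with a white-noise martingale measure, is finite exactly when the correlation matrix exceeds $I/2$, and its exponent contains $\mu^2/(2V-1)$. The same factor appears if the power in [13] is formally set to 2. Our contribution is a pair of matching bounds on both sides of the threshold and for every $\mu$.

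The paper proceeds as follows. Section 2 sets up the model. Section 3 bounds an auxiliary problem, and Section 4 derives the results on the frontier. Section 5 treats other spectral shapes and shows that the assumptions are sharp. Section 6 gives examples, and Section 7 concludes.

## 2. Modeling

We use the model of [5] with Gaussian returns. In period $t$ the riskless asset has deterministic gross return $r_t^0>0$, and the risky asset has excess return $R_t$. Put $B_t=r_1^0\cdots r_t^0$. Wealth follows

$$
x_t=r_t^0x_{t-1}+u_tR_t,\tag{2.1}
$$

where the position $u_t$ is any Borel function of $R_1,\dots,R_{t-1}$. The exit time $\tau\in\{1,\dots,T\}$ is independent of the returns, and $p_t=\Pr\{\tau=t\}$.

The coefficients $\omega_0,\lambda_0,\Theta$ of [5, Theorem 3.3 and (4.8)] are determined by

$$
\inf_uE(x_\tau-k)^2=\omega_0x_0^2-2\lambda_0x_0k+(1-\Theta)k^2,\qquad k\in\mathbb R.\tag{2.2}
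$$

The efficient frontier [5, (4.16)] is

$$
\operatorname{Var}x_\tau=\frac{1-\Theta}{\Theta}\left(Ex_\tau-\frac{\lambda_0x_0}{1-\Theta}\right)^2+\left(\omega_0-\frac{\lambda_0^2}{1-\Theta}\right)x_0^2 .
$$

Its asymptotic slope $S$, defined by $S^2=\Theta/(1-\Theta)$, is the largest Sharpe ratio of a zero-cost strategy.

For a strategy $h$, write $Y_t=1+\sum_{s\le t}h_sR_s$. The auxiliary problem is

$$
L_t=\inf_hEY_t^2.\tag{2.3}
$$

Dividing (2.1) by $B_t$ shows that

$$
\omega_0=\inf_h\sum_{t=1}^Tp_tB_t^2\,EY_t^2.\tag{2.4}
$$

It also shows that $1+S^2=1/L_T$ if $\tau\equiv T$, and that $1+S^2=1/\omega_0$ if $r_t^0\equiv1$.

Positions can be rescaled, so we take $\operatorname{Var}R_s=1$. The returns are jointly Gaussian with means $\mu_s$ and correlation matrix $\Sigma$. We consider two settings.

**(F)** The index set is $\mathcal T=\{1,\dots,T\}$.

**(S)** The index set is $\mathcal T=\mathbb Z$. The returns are stationary with mean $\mu$ and autocorrelations $\rho_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\xi}f(\xi)\,d\xi$, where $f$ is continuous. The investor still observes only $R_1,R_2,\dots$. The variance ratio is $V=f(0)=\lim_t\operatorname{Var}(R_1+\dots+R_t)/t$.

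In both settings we regard $\Sigma$ as an operator on $\ell^2(\mathcal T)$ and assume

$$
\alpha I\preceq\Sigma\preceq\beta I,\qquad \sup_s\sum_{s'\ne s}\Sigma_{ss'}^2\le\delta,\tag{2.5}
$$

with $0<\alpha<1<\beta$ and $0<\delta\le1/2$. In (S) this means $\alpha\le f\le\beta$ and $\sum_{k\neq0}\rho_k^2\le\delta$. The letter $C$ denotes constants that depend only on $\alpha$ and $\beta$. A subscript $t$ on a matrix denotes its principal submatrix on $\{1,\dots,t\}$.

Put $\ell(\theta)=\log(1+\theta^2)$. Then

$$
|\ell'|\le1,\qquad|\theta\ell'(\theta)|\le2,\qquad-\tfrac14\le\ell''\le2,\qquad\theta^2-\tfrac12\theta^4\le\ell(\theta)\le\theta^2.\tag{2.6}
$$

**Lemma 2.1.** *The function $\Psi$ has the following properties.*

*(a) For $\kappa>0$,*

$$
|\Psi(V,z)-\Psi(V',z')|\le\tfrac32|V-V'|+|z-z'|,\qquad|\Psi(V,\kappa z)-\Psi(V,z)|\le(2+|V-1|)\,|\log\kappa|.
$$

*(b) Let $g=-\ell'(\theta)$. The identity*

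$$
\Psi\bigl(c,\theta+(1-c)g\bigr)=\ell(\theta)+\tfrac12(c-1)g^2\tag{2.7}
$$

*holds for every $\theta$ if $c\in\{1/2,5\}$. If $\theta$ attains the extremum in (1.1), with $\theta=\mu$ when $V=1$, then $\theta=\mu+(V-1)g$ and (2.7) also holds for $c=V$.*

*(c) $\Psi(V,0)=0$ for $V\ge1/2$, and (1.2) holds for $V<1/2$.*

*(d) For $V>1/2$, $\Psi(V,z)=z^2/(2V-1)+O(z^4)$ as $z\to0$. For $V>1$ and all $z$, $\Psi(V,z)\ge z^2/(2V-1)-z^4/2$.*

*Proof.* (a) Substitute $\theta=z+(V-1)y$. At an extremum, $y=-\ell'(\theta)\in[-1,1]$. So $\Psi(V,z)$ is the minimum (for $V\ge1$) or maximum (for $V\le1$) over $|y|\le1$ of

$$
F=\ell(z+(V-1)y)+\tfrac12(V-1)y^2 .
$$

By (2.6), $|\partial_VF|\le3/2$, $|\partial_zF|\le1$ and $|z\,\partial_zF|\le2+|V-1|$.

(b) With $z=\theta+(1-c)g$, the point $\theta$ is stationary for $\ell(\cdot)+(\cdot-z)^2/(2(c-1))$. By (2.6) this function is concave for $c=1/2$ and convex for $c=5$. The second assertion is the first-order condition in (1.1).

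(c) This is trivial for $V\ge1$. For $V<1$, maximize $\log(1+x)-x/(2-2V)$ over $x\ge0$.

(d) If $\ell(\theta)$ is replaced by $\theta^2$, the extremum is $z^2/(2V-1)$, attained at $\theta=z/(2V-1)$. Now use the last inequalities in (2.6), and note that for $V>1$ the minimizer in (1.1) lies between $0$ and $z$. □

## 3. Bounds for the Auxiliary Problem

We compare the market with a reference market in which one-period optimization is easy. The first lemma is an inexact form of the change of measure in [8], and it needs only that the returns have a positive density. Verification bounds in a similar spirit are used for power utility in [15].

**Lemma 3.1.** *Let $v_s>0$ be constants and let $m_s$ be Borel functions of $R_1,\dots,R_{s-1}$. Under $\tilde P$, let $R_s$ have conditional law $N(m_s,v_s)$ given the past. Put $\vartheta_s=m_s/\sqrt{v_s}$ and*

$$
\Phi_t(R_1,\dots,R_t)=\log\frac{d\tilde P}{dP}(R_1,\dots,R_t)+\sum_{s\le t}\ell(\vartheta_s).
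$$

*Then $L_t\ge e^{-\sup\Phi_t}$. The strategy*

$$
h_s=-\frac{m_s}{m_s^2+v_s}\,Y_{s-1}\tag{3.1}
$$

*satisfies $EY_t^2\le e^{-\inf\Phi_t}$ for every $t$.*

*Proof.* For any strategy,

$$
\tilde E_{s-1}Y_s^2=(Y_{s-1}+h_sm_s)^2+h_s^2v_s\ge\frac{Y_{s-1}^2}{1+\vartheta_s^2},
$$

with equality for (3.1). Hence $Z_t=Y_t^2\prod_{s\le t}(1+\vartheta_s^2)$ has $\tilde EZ_t\ge1$, with equality for (3.1). Since $EY_t^2=\tilde E[Z_te^{-\Phi_t}]$, both claims follow. □

We now construct two reference markets, one for each sign $\sigma=\pm1$. Put $c_+=\beta$, $c_-=\alpha$ and $\eta=\delta/(4\beta)$. Define $c$, $A$ and $G$ by

$$
\frac1c=\frac1{c_\sigma}-2\sigma\eta,\qquad A=\sigma\left(\Sigma^{-1}-\frac Ic\right)-\eta I,\qquad G=A^{-1}.\tag{3.2}
$$

Then $|c-c_\sigma|\le C\delta$. Also $A=a(\Sigma)$, where $a(\lambda)=|1/\lambda-1/c_\sigma|+\eta\ge\eta$ on $[\alpha,\beta]$.

Regard $G$ as a covariance matrix. Its innovations decomposition is

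$$
X'G_t^{-1}X=\sum_{s\le t}y_s(X_s-\hat X_s)^2,\qquad X\in\mathbb R^t.\tag{3.3}
$$

Here $\hat X_s$ is the best linear predictor of $X_s$ from $X_1,\dots,X_{s-1}$, and $1/y_s$ is its error variance. Neither depends on $t$. We define $v_s$ by

$$
\frac1{v_s}=\frac1c+\sigma y_s.\tag{3.4}
$$

**Lemma 3.2.** *For every $t$, $\sigma(\Sigma_t^{-1}-I/c)-G_t^{-1}\succeq\eta I$. Moreover $\eta\le y_s\le A_{ss}$ and $1/\beta-\eta\le1/v_s\le1/\alpha+\eta$.*

*Proof.* For a bounded positive invertible operator $M$, the Schur complement formula gives

$$
X'M_t^{-1}X=\min\{\langle\tilde X,M^{-1}\tilde X\rangle:\ \tilde X\in\ell^2(\mathcal T)\text{ extends }X\}.\tag{3.5}
$$

Thus $X'G_t^{-1}X\le\langle\tilde X,A\tilde X\rangle$ for every extension $\tilde X$.

For $\sigma=+1$, take the minimizer of (3.5) with $M=\Sigma$ and use $|\tilde X|\ge|X|$. This gives

$$
X'G_t^{-1}X\le X'\Sigma_t^{-1}X-(1/c+\eta)|X|^2.
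$$

For $\sigma=-1$, extend $X$ by zero and use (3.5) with $M=\Sigma$. This gives

$$
X'G_t^{-1}X\le(1/c-\eta)|X|^2-X'\Sigma_t^{-1}X.
$$

Finally, (3.3) and (3.5) with $t=s$, $X=(0,\dots,0,1)'$ and $M=G$ give $\eta\le y_s\le A_{ss}$. Since $A_{ss}\le1/\alpha-1/\beta+\eta$, the bounds on $v_s$ follow. □

Let $W_t$ be the sum of $|v_s-1|$ over $s\le t$ and over both signs $\sigma$.

**Lemma 3.3.** *For every $t$, $|\log\det\Sigma_t|\le Ct\delta$. In (F), $W_T\le CT\delta\log(1/\delta)$. In (S), $\limsup_tW_t/t\le C\delta\log(1/\delta)$.*

*Proof.* The eigenvalues of $\Sigma_t$ lie in $[\alpha,\beta]$, have mean 1, and have variance at most $\delta$. Taylor's formula gives the first claim.

Let $\nu_s$ be the spectral measure of $\Sigma$ at the $s$th coordinate vector. By (2.5), it is a probability measure on $[\alpha,\beta]$ with mean 1 and variance at most $\delta$. Put $y^0=a(1)$. Since $|a''|\le C$ on $[\alpha,\beta]$,

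$$
y_s\le A_{ss}=\int a\,d\nu_s\le y^0+C\delta.\tag{3.6}
$$

On a fixed neighborhood of 1, $a$ is bounded below independently of $\delta$. Elsewhere $\log a\ge\log\eta$. Hence on $[\alpha,\beta]$,

$$
\log a(\lambda)\ge\log y^0+\frac{a'(1)}{y^0}(\lambda-1)-C\log(1/\delta)(\lambda-1)^2,
$$

and therefore

$$
\int\log a\,d\nu_s\ge\log y^0-C\delta\log(1/\delta).\tag{3.7}
$$

In (F), $\sum_{s\le T}\log y_s=\log\det A=\sum_{s\le T}\int\log a\,d\nu_s$.

In (S), $G$ has the continuous positive spectral density $1/a(f)$. By Kolmogorov's formula [16, Theorem 5.8.1], its prediction error variances converge to the geometric mean of that density. That is, $\log y_s\to\int\log a\,d\nu_0$.

By (3.7) and the arithmetic-geometric mean inequality, the average of the $y_s$ is at least $y^0-C\delta\log(1/\delta)$. In (F) this holds at $t=T$, and in (S) it holds in the limit. By (3.6), $|y_s-y^0|\le2C\delta+y^0-y_s$. So the average of $|y_s-y^0|$ is at most $C\delta\log(1/\delta)$.

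It remains to note that $1/v_s=1-\sigma\eta+\sigma(y_s-y^0)$ and $v_s\le C$. □

**Theorem 3.4.** *Let $g_s\in[-1,1]$ and $b_s\in\mathbb R$ be deterministic sequences. With vectors truncated to their first $t$ coordinates, put $N_t=|b-\Sigma_tg|^2$ and*

$$
J_t(\gamma)=\sum_{s\le t}\Bigl[\Psi(\gamma,\mu_s+b_s-\gamma g_s)+\tfrac12g_s(b_s-\gamma g_s)\Bigr],\qquad\mathcal E_t=C\left(t\delta+W_t+\frac{N_t}\delta\right).
$$

*Then for all $t$,*

$$
-\log L_t\le J_t(\alpha)+\mathcal E_t,\tag{3.8}
$$

*and there is one strategy that satisfies, for all $t$,*

$$
-\log EY_t^2\ge J_t(\beta)-\mathcal E_t.\tag{3.9}
$$

*Proof.* Fix $\sigma$ and put

$$
X_s=R_s-\mu_s-b_s,\qquad z_s=\mu_s+b_s-cg_s,\qquad m_s=v_s\left(\frac{z_s}c+\sigma y_s(\mu_s+b_s+\hat X_s)\right).
$$

We apply Lemma 3.1 with these $m_s$ and with $v_s$ from (3.4). Completing the square in $R_s$ gives

$$
\frac{(R_s-z_s)^2}c+\sigma y_s(X_s-\hat X_s)^2=\frac{(R_s-m_s)^2}{v_s}+\frac{(m_s-z_s)^2}{c-v_s}.
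$$

Inserting this and (3.3) into the ratio of the two Gaussian densities, we obtain

$$
\Phi_t=\frac12\log\frac{\det\Sigma_t}{v_1\cdots v_t}+\sum_{s\le t}\left[\ell(\vartheta_s)+\frac{(\vartheta_s-z_s/\sqrt{v_s})^2}{2(c/v_s-1)}\right]+\frac{Q_t}2,\tag{3.10}
$$

where

$$
Q_t=(X+b)'\Sigma_t^{-1}(X+b)-\frac{|X+cg|^2}{c}-\sigma X'G_t^{-1}X .
$$

We estimate the three terms of (3.10) in turn. By Lemmas 3.2 and 3.3, the first has absolute value at most $C(t\delta+W_t)$.

By (3.4), $c/v_s-1$ has sign $\sigma$. So the definition of $\Psi$ shows that $\sigma$ times the $s$th bracket is at least $\sigma\Psi(c/v_s,z_s/\sqrt{v_s})$, whatever the value of $\vartheta_s$. By Lemma 2.1(a),

$$
\bigl|\Psi(c/v_s,z_s/\sqrt{v_s})-\Psi(c_\sigma,\mu_s+b_s-c_\sigma g_s)\bigr|\le C(\delta+|v_s-1|).
$$

For the last term, write $b=\Sigma_tg+e$, so that $|e|^2=N_t$. Expanding,

$$
Q_t=X'\Bigl(\Sigma_t^{-1}-\frac Ic-\sigma G_t^{-1}\Bigr)X+2X'\Sigma_t^{-1}e+g'(b-cg)+g'e+e'\Sigma_t^{-1}e.
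$$

By Lemma 3.2, $\sigma$ times the sum of the first two terms is at least

$$
\eta|X|^2-2|X|\,|e|/\alpha\ge-N_t/(\alpha^2\eta).
$$

Also $|g'e|\le\sqrt{tN_t}\le t\delta+N_t/\delta$ and $|e'\Sigma_t^{-1}e|\le N_t/\alpha$. Hence

$$
\sigma Q_t\ge\sigma g'(b-c_\sigma g)-C(t\delta+N_t/\delta).
$$

Together these estimates give $\sigma\Phi_t\ge\sigma J_t(c_\sigma)-\mathcal E_t$ on every path. Lemma 3.1 yields (3.8) for $\sigma=-1$ and (3.9) for $\sigma=+1$. □

## 4. Growth of the Efficient Frontier

We choose $g$ and $b$ so that the two bounds of Theorem 3.4 meet. For $V>0$, write

$$
I_V=\bigl[\min\{V,1/2\},\ \max\{V,5\}\bigr].
$$

The first result is nonasymptotic and does not require stationarity.

**Theorem 4.1.** *Consider (F) with $\tau\equiv T$, and let $\delta$ be as in (2.5).*

*(a) Suppose that $\mu_s\equiv\mu$ and that the eigenvalues of $\Sigma$ lie in $I_V$. Then*

$$
\bigl|\log(1+S^2)-T\Psi(V,\mu)\bigr|\le C\left(T\delta\log\frac1\delta+\frac{|\Sigma\mathbf 1-V\mathbf 1|^2}{\delta}\right),\tag{4.1}
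$$

*where $C$ depends only on $V$.*

*(b) Suppose that the eigenvalues of $\Sigma$ lie in $[1/2,5]$, and let the means be arbitrary. Then the system*

$$
\theta=\mu+(\Sigma-I)g,\qquad g_s=-\ell'(\theta_s),\tag{4.2}
$$

*has a solution. Every solution satisfies, with an absolute constant $C$,*

$$
\Bigl|\log(1+S^2)-\sum_{s\le T}\ell(\theta_s)-\tfrac12g'(\Sigma-I)g\Bigr|\le CT\delta\log\frac1\delta .
$$

*Proof.* (a) Let $[\alpha,\beta]=I_V$. Let $\theta$ attain the extremum in (1.1), and take $g_s\equiv g=-\ell'(\theta)$ and $b_s\equiv Vg$.

Each $\gamma\in\{\alpha,\beta\}$ equals $1/2$, $5$ or $V$, and $\mu+Vg-\gamma g=\theta+(1-\gamma)g$. By Lemma 2.1(b), each summand of $J_t(\gamma)$ equals

$$
\ell(\theta)+\tfrac12(\gamma-1)g^2+\tfrac12(V-\gamma)g^2=\ell(\theta)+\tfrac12(V-1)g^2=\Psi(V,\mu).
$$

Thus

$$
J_t(\alpha)=J_t(\beta)=t\Psi(V,\mu),\qquad N_t\le|\Sigma_t\mathbf 1-V\mathbf 1|^2.\tag{4.3}
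$$

Theorem 3.4 and Lemma 3.3 give (4.1).

(b) Brouwer's theorem, applied to $g\mapsto-\ell'(\mu+(\Sigma-I)g)$ on $[-1,1]^T$, gives a solution. Take $\alpha=1/2$, $\beta=5$ and $b=\Sigma g$, so that $N_T=0$. Again $\mu_s+b_s-\gamma g_s=\theta_s+(1-\gamma)g_s$. By (2.7), both $J_T(\alpha)$ and $J_T(\beta)$ equal $\sum_s\ell(\theta_s)+\frac12g'(\Sigma-I)g$. Apply Theorem 3.4 and Lemma 3.3. □

*Remark 4.2.* System (4.2) is a mean-field equation. Smallness of $\operatorname{tr}(\Sigma-I)^2/T$ is the analogue of the condition under which Basak and Mukherjee [17] justify the mean-field approximation for spin systems. For fixed $T$ and constant mean, part (b) shows that $\log(1+S^2)\to T\ell(\mu)$ as $\Sigma\to I$. The effect studied here arises because this convergence, after division by $T$, is not uniform in $T$.

We turn to stationary returns and an uncertain exit time. For $w_s=e^{i\xi s}$, Parseval's identity and Fejér's theorem give

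$$
|\Sigma_tw-f(\xi)w|^2\le\frac1{2\pi}\int_{-\pi}^\pi(f(\zeta)-f(\xi))^2\Bigl|\sum_{s\le t}e^{i(\xi-\zeta)s}\Bigr|^2d\zeta=o(t).\tag{4.4}
$$

The same estimate follows for $w_s=\cos\xi s$.

**Theorem 4.3.** *Consider (S) with $V=f(0)>0$. Suppose that $f$ takes values in $I_V$ and that $\sum_{k\ne0}\rho_k^2\le\delta\le1/2$. Put $\Psi=\Psi(V,\mu)$ and $\varepsilon=C\delta\log(1/\delta)$, for a suitable $C$ depending only on $V$. There is $D<\infty$, depending on the return process and on $\delta$, such that for every $T$, every exit distribution and all riskless returns,*

$$
D^{-1}E\bigl[B_\tau^2e^{-(\Psi+\varepsilon)\tau}\bigr]\le\omega_0\le D\,E\bigl[B_\tau^2e^{-(\Psi-\varepsilon)\tau}\bigr].\tag{4.5}
$$

*The upper bound is achieved by a strategy $h$ that depends on neither $T$ nor the exit distribution. For $\tau\equiv T$, all limit points of $T^{-1}\log(1+S^2)$ lie within $\varepsilon$ of $\Psi$.*

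*Proof.* Choose $\alpha,\beta,g,b$ as in the proof of Theorem 4.1(a). By (4.3) and (4.4), $N_t=o(t)$. Lemma 3.3 then gives $\mathcal E_t\le\varepsilon t+\log D$ for all $t$, with suitable $C$ and $D$. By Theorem 3.4,

$$
L_t\ge D^{-1}e^{-(\Psi+\varepsilon)t},\tag{4.6}
$$

and one strategy has $EY_t^2\le De^{-(\Psi-\varepsilon)t}$ for all $t$. Substitute these bounds into (2.4). □

For independent returns, (4.5) holds with $D=1$, $\varepsilon=0$ and $\Psi=\ell(\mu)$. Thus a weakly correlated market has, in the limit, the growth rate of an independent market with squared Sharpe ratio $e^{\Psi(V,\mu)}-1$. For $V>1/2$ and small $\mu$, this is approximately $\mu^2/(2V-1)$ by Lemma 2.1(d). The static adjustment in [7] is $\mu^2/V$.

The constant $D$ is not uniform as $\delta\to0$, so (4.5) concerns long horizons. The next consequence does not involve $D$.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let $r_t^0\equiv r>1$ and $x_0\ne0$. Let $\Pr\{\tau>t\}=q^t$ for $t<T$, where $0<q<1$. Denote by $M_T$ the infimum of $\operatorname{Var}x_\tau$ over all strategies.*

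*(a) If $\log(qr^2)<\Psi-\varepsilon$, then $M_T$ is bounded in $T$.*

*(b) If $\log(qr^2)>\Psi+\varepsilon$, then $M_T\to\infty$.*

*Proof.* We have $M_T\le\omega_0x_0^2$ and $p_t\le q^{t-1}$, so (a) follows from (4.5).

For (b), take a strategy with finite variance and put $k=Ex_\tau$. The variable $x_t-k$ is $r^tx_0-k$ plus a trading gain. Hence

$$
\operatorname{Var}x_\tau=\sum_tp_tE(x_t-k)^2\ge\sum_tp_t(r^tx_0-k)^2L_t.
$$

For at least one $t\in\{T-1,T\}$, we have $|r^tx_0-k|\ge\frac12(r-1)r^{T-1}|x_0|$. Both dates have $p_t\ge(1-q)q^{T-1}$ and $L_t\ge L_T$. By (4.6), $M_T$ is at least a positive constant times $(qr^2e^{-\Psi-\varepsilon})^T$. □

For independent returns, the threshold $qr^2=1+\mu^2$ is an instance of the uncertainty threshold principle of Athans, Ku and Gershwin [18]. Corollary 4.4 shows that arbitrarily weak correlation can move it by a fixed amount.

## 5. Extension to Other Spectral Shapes

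In (S), let $\underline\Lambda$ and $\overline\Lambda$ be the lower and upper limits of $T^{-1}\log(1+S^2)$ as the deterministic horizon $T$ tends to infinity. At zero premium, we can locate the phase transition without restricting the shape of the spectrum.

**Theorem 5.1.** *Consider a sequence of markets of type (S) with $\mu=0$ and $\delta_n\to0$. Suppose that the spectral densities $f_n$ are uniformly bounded and that $\min f_n\to w>0$. Then*

$$
\limsup_n\overline\Lambda_n\le\Psi(w,0)<\log2-\tfrac12 .
$$

*If $w\ge1/2$, then $\overline\Lambda_n\to0$. If $w<1/2$, then $\liminf_n\underline\Lambda_n>0$.*

*Proof.* Fix $\beta\ge2$ with $f_n\le\beta$, and take any $\alpha\in(0,w)$. With $g=b=0$, (3.8) and Lemma 3.3 give $\limsup_n\overline\Lambda_n\le\Psi(\alpha,0)$. Let $\alpha\uparrow w$ and use Lemma 2.1(a) and (c). The expression in (1.2) decreases in $V$ and equals $\log 2-1/2$ at $V=0$. This proves all claims except the last.

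Suppose that $w<w'<1/2$, and put

$$
\kappa=\frac1{2\beta-1}-\frac1{2\beta-2w'}\in(0,1).
$$

For large $n$, choose $\xi$ with $f_n(\xi)\le w'$ and set

$$
z_s=\sqrt\kappa\cos\xi s,\qquad g_s=\frac{z_s}{f_n(\xi)-\beta},\qquad b_s=f_n(\xi)g_s.
$$

Then $|g_s|\le1$ and $b_s-\beta g_s=z_s$. By (4.4), $N_t=o(t)$. By Lemma 2.1(d), the $s$th summand of $J_t(\beta)$ satisfies

$$
\Psi(\beta,z_s)-\frac{z_s^2}{2(\beta-f_n(\xi))}\ge\kappa z_s^2-\frac{z_s^4}2\ge\frac{\kappa^2}{2}\cos^2\xi s.
$$

The long-run average of $\cos^2\xi s$ is at least $1/2$. So (3.9) gives $\liminf_n\underline\Lambda_n\ge\kappa^2/4$. □

**Theorem 5.2.** *In Theorem 4.3, the constant $1/2$ in $I_V$ cannot be decreased and the constant $5$ cannot be increased, even for $V=1$.*

*Proof.* Let $\chi_n(\xi)=\sin^{2n}(\xi/2)$, with mean value $\bar\chi_n\to0$. For $w>0$ put

$$
f_n(\xi)=1+(w-1)\bigl(\chi_n(\xi)-2\bar\chi_n\sin^2\xi\bigr).
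$$

Then $f_n$ has mean 1, $f_n(0)=1$ and $f_n(\pi)=w$. Its values lie between $w$ and $1-2(w-1)\bar\chi_n$, and $\delta_n\to0$ by Parseval's identity.

If $w<1/2$, take $\mu=0$. By Theorem 5.1, the growth rates stay away from $\Psi(1,0)=0$.

If $w>5$, take $\mu=\sqrt3$, $\alpha=1/2$ and $\beta=w$. Put $g=-\ell'(\sqrt3)=-\sqrt3/2$. For small $\zeta$, put $d=\zeta/(w-1/2)$ and

$$
g_s=g+(-1)^sd,\qquad b_s=g+(-1)^swd.
$$

Then $|g_s|\le1$, and $N_t=o(t)$ by (4.4). With $z_0=\sqrt3+g/2$,

$$
\frac{J_t(1/2)}t\longrightarrow\frac{\Psi(\frac12,z_0+\zeta)+\Psi(\frac12,z_0-\zeta)}2+\frac{g^2}4+\frac{\zeta^2}{2(w-1/2)}.\tag{5.1}
$$

The maximizer defining $\Psi(1/2,z)$ solves $z=\theta-\ell'(\theta)/2$, and it equals $\sqrt3$ at $z_0$. Near $z_0$, the implicit function theorem gives

$$
\partial_z\Psi=\ell'(\theta),\qquad\partial_z^2\Psi=\frac{\ell''(\theta)}{1-\ell''(\theta)/2}.
$$

Since $\ell''(\sqrt3)=-1/4$, the second derivative at $z_0$ is $-2/9$. By (2.7), the right side of (5.1) equals

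$$
\log4+\frac{\zeta^2}2\left(\frac1{w-1/2}-\frac29\right)+o(\zeta^2).
$$

For $w>5$ and small $\zeta\neq0$, this is less than $\log4=\Psi(1,\sqrt3)$. Now (3.8) gives $\limsup_n\overline\Lambda_n<\Psi(1,\sqrt3)$. □

## 6. Numerical Example

Table 1 lists values of (1.1). The column $V=1$ gives the rates for independent returns.

**Table 1:** The limiting growth rate $\Psi(V,\mu)$.

| | $V=0.1$ | $V=0.25$ | $V=0.5$ | $V=1$ | $V=2$ |
|---|---|---|---|---|---|
| $\mu=0$ | 0.1433 | 0.0721 | 0 | 0 | 0 |
| $\mu=0.1$ | 0.2431 | 0.1689 | 0.0631 | 0.0100 | 0.0033 |
| $\mu=0.5$ | 0.6363 | 0.5662 | 0.4431 | 0.2231 | 0.0829 |

**Equal correlations.** Let every pair among $R_1,\dots,R_T$ have correlation $(V-1)/(T-1)$. Then $\Sigma\mathbf 1=V\mathbf 1$, the other eigenvalues tend to 1, and we may take $\delta$ of order $1/T$. Theorem 4.1(a) gives

$$
\log(1+S^2)=T\Psi(V,\mu)+O(\log T).
$$

The relative entropy of this market with respect to the independent one tends to $(V-1-\log V)/2$, which is finite. So no test based on the $T$ returns separates the two markets with vanishing error.

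Nevertheless, for $\mu=0$ and $V=1/4$, the independent market has $S=0$, while in the correlated market $S^2$ grows exponentially at rate $0.0721$. An investor with exponential utility gains little here. With unit risk aversion, the certainty equivalent in [10, Corollary 1.3] is $\frac12\bigl(\log\det\Sigma+\sum_s\log(\Sigma^{-1})_{ss}\bigr)$, which stays bounded.

**ARMA(1,1) returns.** For $0<\phi<1$, let

$$
\rho_k=\tfrac12(V-1)(1-\phi)\phi^{|k|-1},\qquad k\ne0.
$$

The spectral density is monotone on $[0,\pi]$, running from $V$ to $1-(V-1)(1-\phi)/(1+\phi)$. Moreover,

$$
\sum_{k\ne0}\rho_k^2=\frac{(V-1)^2(1-\phi)}{2(1+\phi)}.
$$

So Theorem 4.3 applies for $\phi$ near 1, and $\underline\Lambda,\overline\Lambda\to\Psi(V,\mu)$ as $\phi\to1$.

In Corollary 4.4, take $\mu=0.1$ and $\log(qr^2)=0.005$. With independent returns the minimal variance is bounded in $T$. With $V=2$ it tends to infinity for every $\phi$ sufficiently near 1.

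**AR(1) returns.** We compare these rates with the process used in [5], at zero excess mean.

**Proposition 6.1.** *For stationary Gaussian AR(1) excess returns with mean zero and coefficient $\rho\in(-1,1)$, and for $\tau\equiv T$,*

$$
1+S^2\le\frac{\kappa^{T/2}}{\sqrt{1-\rho^2}},\qquad\kappa=\frac{1+\rho^2+\sqrt{(1+\rho^2)^2+4\rho^2}}2<1+\sqrt2 .
$$

*Proof.* Scale the returns so that the innovations have variance 1. In Lemma 3.1 take $v_s=1/\kappa$, $m_1=0$ and $m_s=\rho R_{s-1}/\kappa$ for $s\ge2$. Then

$$
\Phi_1\le\tfrac12\log\frac{\kappa}{1-\rho^2}-\tfrac12(\kappa-1)R_1^2.
$$

Using $\ell(\theta)\le\theta^2$ and $\kappa-1=\rho^2+\rho^2/\kappa$, we get for $s\ge2$

$$
\Phi_s-\Phi_{s-1}\le\tfrac12\log\kappa+\tfrac12(\kappa-1)(R_{s-1}^2-R_s^2).
$$

Sum over $s$ and apply Lemma 3.1. □

For $|\rho|\le1/2$, this bounds the growth rate by $0.178$, whereas $\Psi(0.01,0)>0.188$. Hence, at zero premium, there are markets with arbitrarily small autocorrelations whose frontier is eventually steeper than that of any AR(1) market with $|\rho|\le1/2$.

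## 7. Conclusion

For Gaussian returns whose spectrum lies in $I_V$, weak serial correlation replaces the growth rate $\log(1+\mu^2)$ of the mean-variance frontier by $\Psi(V,\mu)$, up to an error of order $\delta\log(1/\delta)$. The same rate controls the frontier under a geometric exit time. At zero premium, with spectra bounded above and away from zero, the effect survives the limit $\delta\to0$ exactly when the limiting minimum of the spectral density is below $1/2$.

The effect comes from rare paths. The second moment of the optimal strategy is sensitive to exponentially unlikely averages of returns, and small correlations change the probabilities of such averages by exponential factors. Our proofs use Gaussian tails and unrestricted leverage. The rate for non-Gaussian returns, and its exact value when the spectrum leaves $I_V$, remain open.

## References

[1] H. Markowitz, "Portfolio selection," *Journal of Finance*, vol. 7, no. 1, pp. 77–91, 1952.

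[2] D. Li and W.-L. Ng, "Optimal dynamic portfolio selection: multiperiod mean-variance formulation," *Mathematical Finance*, vol. 10, no. 3, pp. 387–406, 2000.

[3] W. J. Guo and Q. Y. Hu, "Multi-period portfolio optimization when exit time is uncertain," *Journal of Management Sciences in China*, vol. 8, no. 2, pp. 13–19, 2005.

[4] Y. H. Xu and Z. F. Li, "Dynamic portfolio selection based on serially correlated return: dynamic mean-variance formulation," *System Engineering Theory and Practice*, vol. 28, no. 8, pp. 123–131, 2008.

[5] L. Zhang and Z. Li, "Multi-period mean-variance portfolio selection with uncertain time horizon when returns are serially correlated," *Mathematical Problems in Engineering*, vol. 2012, Article ID 216891, 2012.

[6] J. M. Poterba and L. H. Summers, "Mean reversion in stock prices: evidence and implications," *Journal of Financial Economics*, vol. 22, no. 1, pp. 27–59, 1988.

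[7] A. W. Lo, "The statistics of Sharpe ratios," *Financial Analysts Journal*, vol. 58, no. 4, pp. 36–52, 2002.

[8] A. Černý and J. Kallsen, "On the structure of general mean-variance hedging strategies," *Annals of Probability*, vol. 35, no. 4, pp. 1479–1531, 2007.

[9] R. J. Balvers and D. W. Mitchell, "Autocorrelated returns and optimal intertemporal portfolio choice," *Management Science*, vol. 43, no. 11, pp. 1537–1551, 1997.

[10] Y. Dolinsky and O. Zuk, "Exponential utility maximization in a discrete time Gaussian framework," arXiv:2305.18136, 2023.

[11] Y. Dolinsky, "High-frequency exponential-utility maximization under fractional Brownian motion," arXiv:2608.05357, 2026.

[12] T. S. Kim and E. Omberg, "Dynamic nonmyopic portfolio behavior," *Review of Financial Studies*, vol. 9, no. 1, pp. 141–161, 1996.

[13] A. Inoue and Y. Nakano, "Optimal long term investment model with memory," arXiv:math/0506621, 2006.

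[14] L. P. Hansen and R. Jagannathan, "Implications of security market data for models of dynamic economies," *Journal of Political Economy*, vol. 99, no. 2, pp. 225–262, 1991.

[15] P. Guasoni and S. Robertson, "Portfolios and risk premia for the long run," *Annals of Applied Probability*, vol. 22, no. 1, pp. 239–284, 2012.

[16] P. J. Brockwell and R. A. Davis, *Time Series: Theory and Methods*, 2nd edition, Springer, New York, 1991.

[17] A. Basak and S. Mukherjee, "Universality of the mean-field for the Potts model," *Probability Theory and Related Fields*, vol. 168, pp. 557–600, 2017.

[18] M. Athans, R. Ku, and S. B. Gershwin, "The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Transactions on Automatic Control*, vol. 22, no. 3, pp. 491–495, 1977.
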